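\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}

\title{Traffic Patterns with Reciprocity in Linear Deterministic Networks under Arbitrary Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reversing every link and every flow of a linear deterministic network leaves the rates of linear codes unchanged \cite{RPV09}. We determine the multiple unicast traffic patterns for which the same is true of the capacity region, with no restriction on the codes. Over any prime field, capacity is reciprocal in all networks carrying a given pattern if and only if the flows share a source, share a destination, or are the two directions of one exchange. These are also exactly the patterns for which linear codes are always optimal, and those for which the cut-set bound is always tight. Every other pattern fails already in a full-duplex shift network whose links are equally strong in both directions. In particular, there is such a network, with three terminals and a number of relays, in which the flows $c\to b\to a$ achieve rates that the flows $a\to b\to c$ cannot. For directed networks over a fixed prime field, we also show that the worst-case factor lost by reversal lies between $\nu^{1-o(1)}$ and $\nu$, where $\nu$ is the least number of common-source or common-destination groups covering the flows.
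\end{abstract}

\section{Introduction}\label{sec:intro}

A multiple unicast problem has two ingredients. One is the network, a set of nodes $\mc{V}$ joined by links. The other is the {\em traffic pattern}, a directed graph $\mc{H}$ with one arc from the source to the destination of each message. The vertices of $\mc{H}$ are called terminals. A terminal may send some messages and want others, and every node may relay.

The links considered here follow the linear deterministic model of wireless communication \cite{ADT11}. At time $t$, node $i$ sends $\mbf{x}_i[t]\in\F_p^q$ and node $j$ hears
\begin{equation}\label{eq:model}
\mbf{y}_j[t]=\sum_{i\neq j}G_{ij}\,\mbf{x}_i[t].
\end{equation}
In a {\em shift network}, the gain $G_{ij}$ moves the top $g_{ij}$ entries of its input to the bottom $g_{ij}$ positions and discards the rest. The integer $g_{ij}$ is the strength of the link. The {\em reciprocal} of a network is formed by reversing all links, with transposed gains, and reversing all flows.

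A network and its reciprocal have often turned out to have the same capacity. Well known instances in the deterministic model are:
\begin{itemize}
\item the many-to-one and one-to-many interference channels \cite{BPT10};
\item two-user interference channels with cooperating transmitters and with cooperating receivers \cite{PV11,WT11}; and
\item broadcast and many-to-one traffic over an arbitrary relay network \cite{KRV12}.
\end{itemize}
Raja, Prabhakaran and Viswanath \cite{RPV09} proved that reciprocity always holds for linear codes. Whether it holds for capacity is recorded as unresolved in \cite{KRV12}. In wireline networks, exact solvability by nonlinear codes need not survive reversal \cite{Riis07,DZ06}. Those results do not separate capacity regions, and the asymptotic question is posed in \cite{BCDRV16}.

In this paper we ask for which traffic reciprocity is a law, that is, holds whatever the network. The answer is as follows: {\em capacity is reciprocal in all linear deterministic networks exactly for broadcast traffic, many-to-one traffic and a single two-way exchange.}

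The capacity regions in these three cases are known \cite{KRV12,LKEC11}. Our contribution is that there is no fourth case, even among networks that obey physical reciprocity, where $g_{ij}=g_{ji}$ for all pairs of nodes. For such a network, forming the reciprocal changes only the direction of the traffic. The classification resembles the dichotomy of Fortune, Hopcroft and Wyllie \cite{FHW80} for disjoint paths in directed graphs, in which stars are the only easy patterns.

The critical pattern is $a\to b\to c$: one base station with one uplink and one downlink message. Two flows with four distinct terminals can simulate any number of wireline flows \cite{KTW14}, and we borrow from that work the idea of forcing the cancellation of interference on a link used at full rate. Two further difficulties arise here. The base station learns the uplink message as it arrives, and can use it to cancel interference on the downlink. Also, every link has a reverse link, so the relays can interact for an unlimited number of rounds. We handle both with a single converse, which follows the dependence between two groups of relays over time in the manner of Hekstra and Willems \cite{HW89}.

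Section~\ref{sec:LDN} gives the definitions and the theorems, and section~\ref{sec:stars} treats the three reciprocal patterns. Sections~\ref{sec:port} and~\ref{sec:three} construct the counterexamples in a convenient class that we call port networks. The appendix converts these into shift networks. Section~\ref{sec:spcases} discusses the cut-set bound and related models.

\section{Main Results}\label{sec:main}

\subsection{Linear deterministic network}\label{sec:LDN}

Fix a prime $p$. Rates and entropies are measured in symbols of $\F_p$. A traffic pattern $\mc{H}$ has at least one arc and no loops or repeated arcs. A network $\mc{N}$ {\em carries} $\mc{H}$ if the terminals of $\mc{H}$ are distinct nodes of $\mc{N}$ and there is one message for each arc. The messages are independent and uniform.

A code runs for times $t=0,\ldots,T-1$. Nodes are full-duplex. Each transmission is an arbitrary function of the messages originating at the node and the signals it heard at earlier times. The capacity region $\mc{C}(\mc{N})$ is the closure of the set of rate vectors achievable with vanishing error probability. The linear region $\mc{L}(\mc{N})$ is the closure of the set achievable without error by $\F_p$-linear encoding and decoding functions.

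For $\Omega\subset\mc{V}$, let $G_\Omega$ be the transfer matrix from the nodes in $\Omega$ to the nodes outside it. The cut-set region $\overline{\mc{C}}(\mc{N})$ consists of the rate vectors for which, for every $\Omega$, the flows leaving $\Omega$ have total rate at most $\rank G_\Omega$. We have $\mc{L}\subseteq\mc{C}\subseteq\overline{\mc{C}}$.

The reciprocal $\mc{N}'$ has gains $G'_{ji}=G_{ij}^{\mathsf T}$, and each message travels in the opposite direction. Clearly $\overline{\mc{C}}(\mc{N}')=\overline{\mc{C}}(\mc{N})$. We use the following known results.
\begin{itemize}
\item For every network, $\mc{L}(\mc{N}')=\mc{L}(\mc{N})$ \cite[Theorem~1]{RPV09}.
\item For every network with a single flow, $\mc{L}(\mc{N})=\overline{\mc{C}}(\mc{N})$ \cite{ADT11}.
\end{itemize}
As observed in \cite{RPV09}, turning all signal vectors upside down identifies the reciprocal of a shift network with the shift network of strengths $g'_{ji}=g_{ij}$. We call a shift network {\em bidirectional} if $g_{ij}=g_{ji}$ for all $i,j$. Its reciprocal is then the same network with the flows reversed.

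A pattern is a {\em star} if all its arcs have the same tail or all have the same head. It is a {\em two-way pair} if it consists of two opposite arcs.

\begin{theorem}\label{thm:class}
For every prime $p$ and traffic pattern $\mc{H}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mc{H}$ is a star or a two-way pair.
\item[(ii)] $\mc{C}(\mc{N})=\mc{C}(\mc{N}')$ for every network carrying $\mc{H}$.
\item[(iii)] $\mc{C}(\mc{N})=\mc{C}(\mc{N}')$ for every bidirectional shift network carrying $\mc{H}$.
\item[(iv)] $\mc{C}(\mc{N})=\mc{L}(\mc{N})$ for every network carrying $\mc{H}$.
\item[(v)] $\mc{C}(\mc{N})=\overline{\mc{C}}(\mc{N})$ for every network carrying $\mc{H}$.
\end{enumerate}
\end{theorem}

The main step is the following example.

\begin{theorem}\label{thm:three}
For every prime $p$ there are a bidirectional shift network, three of its nodes $a,b,c$, and a rate pair $(R_1,R_2)$ with the following properties. Rates $R_1$ from $b$ to $a$ and $R_2$ from $c$ to $b$ can be approached simultaneously with zero error. Rates $R_1$ from $a$ to $b$ and $R_2$ from $b$ to $c$ lie outside the capacity region.
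\end{theorem}

We also measure how much reversal can cost. Let $\Gamma(\mc{H})$ be the infimum of the numbers $\lambda$ such that $\mc{C}(\mc{N})\subseteq\lambda\,\mc{C}(\mc{N}')$ for all networks over $\F_p$ carrying $\mc{H}$, bidirectional or not. Let $\nu(\mc{H})$ be the least number of stars covering the arcs of $\mc{H}$. By K\H{o}nig's theorem, this is also the largest number of arcs with distinct tails and distinct heads.

\begin{theorem}\label{thm:size}
Fix $p$. Every traffic pattern with $\nu(\mc{H})=\nu$ satisfies
\[
\nu^{1-o(1)}\le\Gamma(\mc{H})\le\nu,
\]
where the $o(1)$ term depends only on $p$ and $\nu$ and vanishes as $\nu\to\infty$. The lower bound is attained by shift networks.
\end{theorem}

In the examples below we use only some of the arcs of $\mc{H}$. Unused terminals are added as isolated nodes, and unused flows get rate zero. A converse for the chosen flows remains valid, because the other messages can be fixed at values that do not increase the error probability.

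\subsection{Stars and two-way pairs}\label{sec:stars}

The capacity regions in the next lemma appear in \cite{KRV12,LKEC11}. We include a short derivation because we need the codes to be linear.

\begin{lemma}\label{lem:stars}
If $\mc{N}$ carries a star or a two-way pair, then $\mc{L}(\mc{N})=\overline{\mc{C}}(\mc{N})$.
\end{lemma}

\begin{proof}
Suppose that all flows share a destination, and let $(R_i)\in\overline{\mc{C}}(\mc{N})$ be rational. By grouping channel uses we may assume that the $R_i$ are integers. Add a new node, with a separate link of capacity $R_i$ to the $i$th source. Its minimum cut to the destination is $\sum_iR_i$. By the single-flow result, there is a linear code in which the map from the $T\sum_iR_i$ symbols on the new links to the destination has rank $T\sum_iR_i-o(T)$. Keep a maximal independent set of columns of this map, and set the other symbols to zero. Source $i$ retains $TR_i-o(T)$ symbols, which it can supply itself. Thus $(R_i)\in\mc{L}(\mc{N})$. A star with a common source follows from $\mc{L}(\mc{N}')=\mc{L}(\mc{N})$.

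For a two-way pair $a,b$, treat the coefficients of the causal linear maps at the other nodes as indeterminates. The $T$-step transfer matrices from $a$ to $b$ and from $b$ to $a$ have polynomial entries. In a code for the single flow $a\to b$, everything $b$ hears is determined by the image of $a$'s transmissions under the first matrix, since $b$'s own transmissions are causal functions of what it hears. Hence that matrix has a nonzero minor of order $TC_{ab}-o(T)$, where $C_{ab}$ is the minimum cut from $a$ to $b$. Likewise the second has a nonzero minor of order $TC_{ba}-o(T)$.

Both minors are nonzero at some point over a large enough field $\F_{p^e}$, and $e$ channel uses realize one use of the network over that field. Each terminal sends its message on the columns of its minor, subtracts its own contribution from what it hears, and inverts the other minor.
\end{proof}

Time-sharing among $\nu(\mc{H})$ stars now gives, for every network carrying $\mc{H}$,
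\begin{equation}\label{eq:share}
\overline{\mc{C}}(\mc{N})\subseteq\nu(\mc{H})\,\mc{L}(\mc{N}).
\end{equation}

\subsection{Port networks}\label{sec:port}

In a {\em port network} each node owns finitely many ports, and arcs join ports of different nodes. At each time every port sends one symbol of $\F_p$ and hears the sum of the symbols sent by its in-neighbors. This is an instance of \eqref{eq:model}, and its reciprocal is obtained by reversing the arcs and the flows. A {\em wire} is a link between two ports created for that purpose. The appendix shows that every port network is equivalent to a shift network, in a way that commutes with reversal. It therefore suffices to construct port networks.

The reciprocal of a broadcast is a sum. A broadcast can serve a code of any characteristic, whereas a sum is always taken in $\F_p$. We exploit this with a pair of matrices that have low rank in different characteristics. Such matrices go back to \cite{FW81,Alon98,Grol00}. A mismatch of characteristics was used against linear codes in \cite{DFZ05,LS09}; here it will bound all codes in one direction.

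Fix a prime $\ell$ with $p<\ell\le p^2$.

\begin{lemma}\label{lem:matrices}
For $K=2^n$ there are symmetric $K\times K$ zero-one matrices $A,B$ with unit diagonals such that $A_{ij}B_{ij}=0$ for $i\ne j$, and
\begin{align*}
r_A&:=\rank_{\F_\ell}A\le(n+1)^{\ell\sqrt n},\\
r_B&:=\rank_{\F_p}B\le(n+1)^{p\sqrt n}.
\end{align*}
\end{lemma}

\begin{proof}
Index rows and columns by $\{0,1\}^n$, and let $D$ be the Hamming distance between $i$ and $j$. Let $L$ and $Q$ be the least powers of $\ell$ and $p$, respectively, that exceed $\sqrt n$. Put $A_{ij}=1$ exactly when $L\mid D$, and $B_{ij}=1$ exactly when $Q\mid D$. Since $LQ>n$, both hold only if $D=0$. By Lucas' theorem,
\[
B_{ij}\equiv\sum_{k=0}^{Q-1}(-1)^k\binom Dk\pmod p,
\]
because the sum is $1$ for $D=0$ and $(-1)^{Q-1}\binom{D-1}{Q-1}$ otherwise. For fixed $j$, the term $\binom Dk$ is the $k$th elementary symmetric polynomial in the bits of $i\oplus j$. So every column of $B$ is a polynomial of degree less than $Q\le p\sqrt n$ in the bits of $i$. Counting monomials bounds $r_B$, and the same argument bounds $r_A$.
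\end{proof}

Set $d=2r_A$, so that $dr_B=K^{o(1)}$. Let $I_j=\{i:B_{ji}=1\}$ and let $O_j$ be its complement. Then
\begin{equation}\label{eq:sets}
j\in I_j,\qquad \{i\ne j:A_{ji}=1\}\subseteq O_j.
\end{equation}

The {\em core network} has nodes $\alpha_1,\ldots,\alpha_K$, $\gamma_1,\ldots,\gamma_K$ and $\mu$. There is a wire from each $\gamma_j$ to $\mu$, and a wire from $\gamma_j$ to $\alpha_i$ whenever $i\ne j$ and $A_{ij}=1$. There are also $d$ {\em buses}. A bus is a port of $\mu$ with an arc to a new port at every $\alpha_i$.

\medskip
\noindent{\em Proof of Theorem \ref{thm:size}:}
The upper bound follows from \eqref{eq:share} and $\mc{L}(\mc{N})=\mc{L}(\mc{N}')$.

For the lower bound, give the core network the $K$ flows $\gamma_j\to\alpha_j$. They can all have rate one. Node $\gamma_j$ sends its symbol $w_j\in\{0,\ldots,p-1\}$ on all its wires. Node $\mu$ regards $w=(w_j)$ as a vector over $\F_\ell$ and computes $r_A$ linear forms that determine $Aw$. It broadcasts each form as two symbols of $\F_p$. Node $\alpha_i$ then knows $(Aw)_i$ and every term of this sum except $w_i$, so it recovers $w_i$. This is the usual index code of a low rank matrix \cite{LS09}.

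Now take any code for the reciprocal. Let $X_i$ be the sequence sent by $\alpha_i$ on its bus ports, a function of its message $W_i$. Define
\[
Y_j=\sum_{i\in I_j}X_i,\qquad Y=(Y_1,\ldots,Y_K).
\]
For each time and bus, $Y$ lies in the column space of $B$. Hence $H(Y)\le Tdr_B$.

Node $\mu$ hears only $\sum_iX_i$. By \eqref{eq:sets}, everything heard by $\gamma_j$ is therefore a function of $Y_j$ and $W_{O_j}=(W_i)_{i\in O_j}$. Moreover $W_{O_j}$ is independent of $(W_j,Y_j)$. Fano's inequality gives
\[
TR_j-o(T)\le I(W_j;Y_j,W_{O_j})=I(W_j;Y_j).
\]
The messages are independent, so $\sum_jI(W_j;Y_j)\le H(Y)$. Thus $\sum_jR_j\le dr_B$, and reversal loses a factor of at least $K/(dr_B)=K^{1-o(1)}$.

Finally, $\nu$ arcs with distinct tails and distinct heads form disjoint directed paths and cycles. These contain at least $\nu/3$ vertex-disjoint arcs. For $\nu\ge6$, apply the construction to $K$ of them, where $K$ is the power of two with $\nu/6<K\le\nu/3$.
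\hfill$\Box$

\subsection{A bidirectional network with three terminals}\label{sec:three}

Choose $K$ so large that $dr_B<K$. In this section every link has arcs in both directions, and we say that its two ports are {\em adjacent}. Start with the core network, make all its links two-way, and add nodes $a,b,c$ with the following links.
\begin{itemize}
\item {\em Access wires.} A wire joins $a$ to each $\alpha_i$.
\item {\em Lanes.} For each $j$, each of $b,c,\alpha_j,\gamma_j$ gets a new port. The port of $c$ is adjacent to the other three. The port of $b$ is also adjacent to that of $\alpha_j$.
\item {\em Monitors.} The {\em monitored ports} are the $\alpha_i$ ends of the access wires, the $\gamma_j$ ends of all core wires, and the bus ports of $\mu$. For each monitored port $e$, add a port at $c$ and a port at $b$. The new port of $c$ is adjacent to $e$ and to the new port of $b$.
\end{itemize}
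Let $J$ be the number of monitored ports. Node $a$ has $K$ ports, and nodes $b$ and $c$ have $K+J$ each. We show that $(R_1,R_2)=(K,K+J)$ satisfies Theorem~\ref{thm:three}.

Informally, the monitors make the core one-way. When $c$ is a destination at full rate, every transmission of a monitored port interferes with it, and so can carry almost nothing that $b$ does not already know. When $c$ is a source, the monitors disturb only ports that have no need to listen.

\medskip
\noindent{\em Proof of Theorem \ref{thm:three} (Achievability for $c\to b\to a$):}
Node $c$ sends a fresh message symbol on each of its $K+J$ ports. Let $w_j$ be the one on lane $j$. Node $b$ sends a fresh message symbol $v_j$ on lane $j$. The lane ports of $\alpha_j$ and $\gamma_j$ stay silent. Then $b$ hears all $K+J$ symbols of $c$ without interference, $\gamma_j$ hears $w_j$, and $\alpha_j$ hears $v_j+w_j$.

Run the code of section~\ref{sec:port} to deliver $w_j$ from $\gamma_j$ to $\alpha_j$. Node $\alpha_j$ subtracts $w_j$ and sends $v_j$ to $a$. The ports that listen in these steps are not monitored, so the transmissions of $c$ do not disturb them. The steps can be pipelined with a constant delay, which gives rates approaching $(K,K+J)$ with zero error.
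\hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{thm:three} (Converse for $a\to b\to c$):}
Take any code carrying $W_1$ from $a$ to $b$ at rate $R_1$, and $W_2$ from $b$ to $c$ at rate $R_2$. At time $t$, denote by
\begin{itemize}
\item $U_i[t]$ the symbol sent by $a$ on its wire to $\alpha_i$;
\item $X_i[t]\in\F_p^d$ the symbols sent by $\alpha_i$ on its bus ports;
\item $V_j[t]$, $S_j[t]$, $F_j[t]$ the symbols sent on lane $j$ by $b$, $\alpha_j$, $\gamma_j$, respectively;
\item $Z[t]\in\F_p^{K+J}$ the symbols heard by $c$.
\end{itemize}
On lane $j$, node $c$ hears
\begin{equation}\label{eq:lane}
Z_j[t]=V_j[t]+S_j[t]+F_j[t].
\end{equation}
As before, let $Y_j[t]=\sum_{i\in I_j}X_i[t]$, so that $H(Y[t])\le dr_B$. An omitted index means that all its values are included. A superscript $t$ denotes the times $0,\ldots,t-1$. Define the {\em public history}
\[
P_t=(W_2,Z^t,S^t).
\]

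{\em Step 1: What each node knows.}
The history $P_t$ determines all transmissions of $c$ up to and including time $t$. Node $b$ hears only transmissions of $c$ and the symbols $S_j$, so the same holds for $b$. On the monitor of a port $e$, node $c$ hears the transmission of $e$ plus a transmission of $b$. Hence $P_t$ also determines all transmissions of monitored ports before time $t$.

Apart from $U_i$, node $\alpha_i$ hears only $b$, $c$ and monitored ports. Therefore:
\begin{itemize}
\item[(A)] All transmissions of $\alpha_i$ up to and including time $t$ are functions of $(P_t,U_i^t)$.
\end{itemize}
Apart from $\sum_iX_i$, node $\mu$ hears only $c$ and monitored ports. Its transmissions before time $t$ are thus functions of $(P_t,\sum_iX_i^t)$. By (A), the sum $\sum_iX_i^t=Y_j^t+\sum_{i\in O_j}X_i^t$ is a function of $(P_t,Y_j^t,U_{O_j}^t)$. Node $\gamma_j$ hears only $c$, $\mu$ and, by \eqref{eq:sets}, nodes $\alpha_i$ with $i\in O_j$. Therefore:
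\begin{itemize}
\item[(B)] $F_j[t]$ is a function of $(P_t,Y_j^t,U_{O_j}^t)$.
\end{itemize}
Finally, $W_1$ affects the nodes other than $a$ only through $U$, and $c$ does not hear $a$. Therefore:
\begin{itemize}
\item[(C)] $P_{t+1}$ and $Y^{t+1}$ are functions of $(W_2,U^t)$.
\end{itemize}

{\em Step 2: The slack at $a$ and at $c$.}
Put
\[
u_t=K-H(U[t]\mid W_2,U^t),\qquad z_t=H(Z[t]\mid P_t).
\]
The estimate of $W_1$ is a function of $(W_2,U)$, and that of $W_2$ is a function of $Z$. By Fano's inequality,
\begin{align}
\sum_tu_t&=TK-H(U\mid W_2)\nonumber\\
&\le T(K-R_1)+o(T),\label{eq:u}\\
\sum_tz_t&\le H(Z\mid W_2)=H(Z)-I(W_2;Z)\nonumber\\
&\le T(K+J-R_2)+o(T).\label{eq:z}
\end{align}

{\em Step 3: The dependence between two groups of relays.}
Fix $j$. Write $M_t=(P_t,Y_j^t)$, $U_{\rm in}=U_{I_j}$ and $U_{\rm out}=U_{O_j}$, and define
\[
\Phi_t=I(U_{\rm in}^t;U_{\rm out}^t\mid M_t).
\]
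We claim that
\begin{equation}\label{eq:balance}
\Phi_{t+1}\le\Phi_t-I(S_j[t];U_{\rm out}^t\mid M_t)+z_t+u_t.
\end{equation}
To prove this, we pass from $\Phi_t$ to $\Phi_{t+1}$ in four moves.

First add $E=(S_{I_j}[t],Y_j[t])$ to the conditioning. By (A), $E$ is a function of $(M_t,U_{\rm in}^t)$, so
\[
I(U_{\rm in}^t;U_{\rm out}^t\mid M_t,E)=\Phi_t-I(E;U_{\rm out}^t\mid M_t).
\]
Since $j\in I_j$, the subtracted term is at least $I(S_j[t];U_{\rm out}^t\mid M_t)$.

Next add $S_{O_j}[t]$ to the conditioning. It is a function of $(M_t,U_{\rm out}^t)$, so the mutual information does not increase.

Then add $Z[t]$. This increases the mutual information by at most $H(Z[t]\mid P_t)=z_t$. The conditioning is now $M_{t+1}$.

Last, append $U_{\rm in}[t]$ and $U_{\rm out}[t]$ to the two arguments. The increase is
\begin{multline*}
H(U_{\rm in}[t]\mid U_{\rm in}^t,M_{t+1})+H(U_{\rm out}[t]\mid U_{\rm out}^t,M_{t+1})\\
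-H(U[t]\mid U^t,M_{t+1}).
\end{multline*}
The first two terms total at most $K$. By (C), the last entropy equals $H(U[t]\mid W_2,U^t)$. So the increase is at most $u_t$, which proves \eqref{eq:balance}.

Since $\Phi_0=0$ and $\Phi_T\ge0$, summing \eqref{eq:balance} gives
\begin{equation}\label{eq:leak}
\sum_tI(S_j[t];U_{\rm out}^t\mid M_t)\le\sum_t(u_t+z_t).
\end{equation}

{\em Step 4: The uplink is almost determined by $Y$.}
By Step 1, the pair $(M_t,U_{\rm out}^t)$ determines $V_j[t]$ and $F_j[t]$. Then \eqref{eq:lane} gives
\[
H(S_j[t]\mid M_t,U_{\rm out}^t)\le H(Z[t]\mid P_t)=z_t.
\]
Combining this with \eqref{eq:leak}, we get for every $j$
\begin{equation}\label{eq:key}
\sum_tH(S_j[t]\mid P_t,Y_j^t)\le\sum_t(u_t+2z_t).
\end{equation}
Everything $b$ knows is determined by $(W_2,S,Z)$. Fano's inequality, the chain rule and \eqref{eq:key} now give
\begin{align*}
TR_1-o(T)&\le H(S,Y,Z\mid W_2)\\
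&=\sum_tH(S[t],Y[t],Z[t]\mid P_t,Y^t)\\
&\le K\sum_t(u_t+2z_t)+Tdr_B+\sum_tz_t.
\end{align*}
By \eqref{eq:u} and \eqref{eq:z}, every point of the capacity region satisfies
\[
R_1\le dr_B+K(K-R_1)+(2K+1)(K+J-R_2).
\]
At $(K,K+J)$ this reads $K\le dr_B$, which is false.
\hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{thm:class}:}
The reverse of a star or a two-way pair is of the same kind. So Lemma~\ref{lem:stars} shows that (i) implies (ii), (iv) and (v), and (ii) implies (iii).

Suppose that $\mc{H}$ contains neither a directed path on three distinct terminals nor two vertex-disjoint arcs. Then any two arcs share a tail, share a head, or are opposite. If two arcs are opposite, no third arc can share a tail or a head with each of them, so $\mc{H}$ is a two-way pair. Otherwise $\nu(\mc{H})=1$ and $\mc{H}$ is a star. Thus, if (i) fails, $\mc{H}$ contains one of these two configurations.

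Theorem~\ref{thm:three} handles the path. For two disjoint arcs, attach a new node $b'$ to $b$ by $K+J$ two-way wires in the port network. Let $b'$ replace $b$ as a terminal of the flow involving $c$. Achievability is unchanged, because $b$ can forward to $b'$. The converse still holds, because merging $b$ with $b'$ gives back the original network.

In either case we obtain a bidirectional shift network $\mc{N}$ carrying $\mc{H}$ and a rate vector $R\in\mc{C}(\mc{N})\setminus\mc{C}(\mc{N}')$. This refutes (ii) and (iii). It also refutes (iv), since $\mc{L}(\mc{N})=\mc{L}(\mc{N}')\subseteq\mc{C}(\mc{N}')$. Each of the two configurations is isomorphic to its reverse. We may therefore also assign the terminals so that $R\in\mc{C}(\mc{N}')\setminus\mc{C}(\mc{N})$. Then $R\in\overline{\mc{C}}(\mc{N})$, which refutes (v).
\hfill$\Box$

\subsection{Some special cases}\label{sec:spcases}

\noindent{\em The cut-set bound in bidirectional networks:}
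For several classes of bidirectional wireless networks, the cut-set bound is achievable up to logarithmic factors for all unicast traffic \cite{KV14}. Physical reciprocity alone gives no such guarantee. For acyclic patterns it does not even improve on time-sharing among stars.

\begin{theorem}\label{thm:cut}
If $\mc{H}$ has no directed cycle, then the factor $\nu(\mc{H})$ in \eqref{eq:share} cannot be reduced, even for bidirectional shift networks and with $\mc{C}$ in place of $\mc{L}$.
\end{theorem}

\begin{proof}
Choose $\nu=\nu(\mc{H})$ arcs with distinct tails and distinct heads. They form disjoint paths, so their terminals can be numbered $0,\ldots,k$ with each chosen arc of the form $j-1\to j$. Give node $j$ two ports $j^+$ and $j^-$, and make $i^+$ adjacent to $j^-$ whenever $i<j$.

For any cut, the ports $(j-1)^+$ and $j^-$ of the chosen flows leaving it index a triangular submatrix of $G_\Omega$ with unit diagonal. So the cut-set bound allows rate one for all $\nu$ flows.

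We show that their total rate is at most one, by simulating the nodes in turn as in the feedback converses of \cite{ST11}. Write $x_e$ and $y_e$ for the sequences sent and heard by port $e$. Node $k$ hears nothing on $k^+$ and originates no chosen message. So $y_{k^-}$ determines its transmissions and its decision.

Suppose that we have recovered $y_{j^-}$, the transmissions of nodes $j,\ldots,k$, and the messages they want. Then we know $y_{(j-1)^+}$ and the message, if any, of node $j-1$. Also
\[
y_{(j-1)^-}[t]=y_{j^-}[t]-x_{(j-1)^+}[t],
\]
and the last term depends only on that message and on what node $j-1$ heard before time $t$. So node $j-1$ can be simulated one time step after another. Whenever the code makes no error, all the chosen messages are recovered in this way from the $T$ symbols of $y_{k^-}$. Fano's inequality completes the proof.
\end{proof}

\noindent{\em Wireline and Gaussian networks:}
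Our counterexamples rely on superposition in characteristic $p$. In an undirected wireline network, two flows achieve the cut bound by Hu's theorem \cite{Hu63}, so Theorem~\ref{thm:three} has no analogue there. The proofs above do not classify the reciprocal traffic patterns for directed wireline networks or for Gaussian networks. They also leave open the exact value of $\Gamma(\mc{H})$ when (i) fails.

\appendix

\noindent{\em From Port Networks to Shift Networks:}
Let $q-1$ be the largest number of ports at a node, and number the entries of a vector in $\F_p^q$ from the top as levels $1,\ldots,q$. Replace each port $e$ of a node $v$ by a new relay node $e$, joined to $v$ by links of strength $q$ in both directions. Replace each arc $e\to f$ by a link of strength one, which carries level $1$ of $e$ to level $q$ of $f$.

This construction commutes with reversal. It gives a bidirectional shift network whenever all arcs of the port network come in opposite pairs. We check that it preserves the capacity region.

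Consider a node together with its relays. This group affects the rest of the network only through the level-$1$ symbols of the relays. It hears from the rest only the sums arriving on level $q$ of the relays. A node of the port network can therefore simulate the whole group, and every code for the shift network gives a code for the port network at the same rates.

Conversely, one time step of the port network can be simulated in three steps. First, each node $v$ puts the symbol for its $k$th port on level $k$, for all $k$, and puts zero on level $q$. Second, its $k$th relay repeats that symbol on level $1$, and hears the required sum on level $q$. Third, this relay returns the sum on level $k+1$, which no other relay of $v$ uses. The three steps do not interfere with one another, so three independent runs of a code can be interleaved. They take $3T+2$ channel uses in all, and the rates are preserved as $T\to\infty$.

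\end{document}
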